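\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\toP}{\overset{P}{\rightarrow}}
\newcommand{\tod}{\overset{d}{\rightarrow}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for\\
Continuous Treatment Effects with Surrogate Outcomes}
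\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a primary outcome is recorded for only part of a sample, surrogate outcomes
can help to estimate the effect of a continuous treatment. Zeng et al.\ (2024)
proposed a doubly robust local linear estimator for this problem. They derived
its normal limit by comparing it with an oracle estimator, whose limit they
quote from the smoothing literature. In this paper we give a short,
self-contained proof that uses no oracle. Given the training data and the
treatments, the estimator is already a weighted sum of independent variables,
so Lindeberg's theorem applies to it directly. The proof relaxes the bounded
outcome assumed in the original argument, and it gives the correct centering
for every bandwidth with $h\to0$ and $nh\to\infty$. The centering in the
original statement turns out to be valid for all twice continuously
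differentiable curves exactly when $nh^5=O(1)$.
\end{abstract}

\section{Introduction}

Outcomes such as long-term health or revenue are slow or costly to measure, and
a study may record them for only some of its subjects. Short-term surrogate
outcomes are often available for everyone. \citet{kallus2020} studied how much
they help with a binary treatment. For a continuous treatment,
\citet{zeng2024} extended the pseudo-outcome regression of \citet{kennedy2017}
to use surrogates and unlabeled data. Their main result (Theorem~3 in the arXiv
version, whose numbering we use) is the asymptotic normality of the resulting
local linear estimator.

Their proof, the only one we know for this theorem, writes the estimator as an
oracle estimator plus two remainders. The limit of the oracle is quoted from the
local polynomial literature \citep{fan1996}. The remainders are bounded using
an entrywise analysis of the design matrix, two applications of an empirical
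process lemma of \citet{kennedy2020}, and a formula for the conditional bias.
The stability framework of \citet{kennedy2023}, applied to dose-response curves
by \citet{bonvini2022}, packages the comparison with the oracle. To obtain a
normal limit from it one still needs the limit of the oracle, a bound on its
risk, and the conditional bias. Related work treats debiased inference without
sample splitting \citep{takatsu2025}, proximal identification \citep{ham2026},
and censored treatments \citep{wu2026}.

In this paper we drop the oracle. We condition on the training data and the
treatments, and apply Lindeberg's theorem to the \emph{estimated}
pseudo-outcomes. This one step replaces both the oracle limit theorem and the
empirical process remainder. What is left is to compute a conditional mean. No
result about local linear regression or pseudo-outcome regression is quoted.

The ingredients are known. The scalar form of the local linear weights and their
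approximation by kernel weights are standard \citep{fan1992,fan1996}. So is the
use of Lindeberg's theorem with a fixed design \citep{eicker1963,armstrong2020}
or with a fixed training sample \citep{rinaldo2019}. \citet{kennedy2023}
conditions on the same variables as we do in order to bound the distance to the
oracle. The moment formulas in Proposition~\ref{prop:moments} are due to
\citet{zeng2024}, and we reprove them. Our contribution is the direct argument,
together with examples showing that the original statement omits a restriction
on the bandwidth and a restriction on the tails.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:identification}
recalls how the curve is identified. Section~\ref{sec:estimation} describes the
estimator and states the results, and Section~\ref{sec:discussion} comments on
their scope. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Setup and Notation}\label{sec:setup}

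We work in the setting of \citet{zeng2024}.

\subsection{Data Structure}

An observation is $\bZ=(\bV,\bS,A,R,RY)$. It consists of covariates $\bV$,
surrogates $\bS$, a real treatment $A$ with compact support $\mathcal{A}$, and
an outcome $Y$ that is seen only when the binary variable $R$ equals $1$. We
write $\bX=(\bV,\bS)$.

\subsection{Estimand and Nuisance Functions}

Let $Y^t$ and $\bS^t$ be the potential outcome and surrogates under treatment
$t$. The target is the dose-response function $\theta(t)=\E[Y^t]$. Let $f$ be
the density of $A$ and $\pi(\cdot\mid\bV)$ its conditional density. The nuisance
functions are
\begin{align*}
\mu(A,\bX)&=\E[Y\mid A,\bX,R=1], & \rho(A,\bX)&=\Pb(R=1\mid A,\bX),\\
\tau(A,\bV)&=\E[\mu(A,\bX)\mid A,\bV], & w(A,\bV)&=f(A)/\pi(A\mid\bV).
\end{align*}
Their arguments are often omitted. For a function $g$ that may depend on
training data, $\Pb[g]$ and $\Pb_t[g]$ are its integrals against the law of
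$\bZ$ and the law of $\bZ$ given $A=t$, with the training data held fixed. We
put $\|g\|_t^2=\Pb_t[g^2]$ and write $\|g\|_\infty$ for the supremum norm.

\section{Identification}\label{sec:identification}

The following causal conditions of \citet{zeng2024} are in force throughout.

\begin{assumption}\label{asm:causal}
For each $t\in\mathcal{A}$: (consistency) $(Y,\bS)=(Y^t,\bS^t)$ when $A=t$;
(exchangeability) $(Y^t,\bS^t)\indep A\mid\bV$; (missing at random)
$R\indep Y^t\mid \bV,\bS^t,A=t$; (positivity) $\pi(t\mid\bV)>0$ and
$\rho(t,\bX)>0$ almost surely.
\end{assumption}

Exchangeability and consistency give $\E[Y^t\mid\bV]=\E[Y\mid A=t,\bV]$.
Missingness at random and consistency give $\E[Y\mid A=t,\bX]=\mu(t,\bX)$. Also
$d\Pb(\bv\mid A=t)=d\Pb(\bv)/w(t,\bv)$ by Bayes' rule. Hence, for bounded $g$,
\begin{equation}\label{eq:identification}
\theta(t)=\Pb[\tau(t,\bV)],\qquad \Pb_t[w\,g(\bV)]=\Pb[g(\bV)].
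\end{equation}

\section{Doubly Robust Estimation}\label{sec:estimation}

We first recall the estimator, then give the conditional moments of its
pseudo-outcome, and finally state the limit theorem.

\subsection{Estimation Procedure}

The pseudo-outcome of \citet{zeng2024} is
\[
\varphi(\bZ)=\theta(A)+\eps,\qquad
\eps=\left[\frac{R(Y-\mu)}{\rho}+\mu-\tau\right]w .
\]
Algorithm~\ref{alg:dr} estimates it and smooths it with a kernel $K$ and a
bandwidth $h=h_n$. As in their theorem, a single split is used.

\begin{algorithm}[ht]
\caption{Doubly Robust Local Linear Estimator \citep{zeng2024}}\label{alg:dr}
Take three independent samples $D_1^n,D_2^n,T^n$, each of $n$ i.i.d.\ copies of
$\bZ$. Write $T^n=(\bZ_1,\dots,\bZ_n)$, $\bA^n=(A_1,\dots,A_n)$ and
$U_i=(A_i-a)/h$.
\begin{enumerate}
\item Fit $\wh\mu,\wh\tau,\wh\rho,\wh w$ on $D_1^n$. Let $\wh\theta_0(t)$ be the
average of $\wh\tau(t,\bV)$ over $D_2^n$, and set
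\[
\wh\varphi(\bZ)=\wh\theta_0(A)
+\left[\frac{R(Y-\wh\mu)}{\wh\rho}+\wh\mu-\wh\tau\right]\wh w .
\]
\item Return $\wh\theta(a)=\beta_0$, where $(\beta_0,\beta_1)$ minimizes
$\sum_{i=1}^n K(U_i)\{\wh\varphi(\bZ_i)-\beta_0-\beta_1U_i\}^2$.
\end{enumerate}
\end{algorithm}

The population version of the estimator, which also appears in
\citet{kennedy2017} and \citet{zeng2024}, is $\theta_h(a)=\beta_0$, where now
$(\beta_0,\beta_1)$ minimizes
\[
\int K(u)\{\theta(a+hu)-\beta_0-\beta_1u\}^2f(a+hu)\,du .
\]

\subsection{Doubly Robust Characterization}

Put $\sigma^2(t)=\Var(\varphi(\bZ)\mid A=t)$ and
$\wh b(t)=\Pb_t[\wh\varphi]-\theta(t)$.

\begin{prop}\label{prop:moments}
Suppose $\sigma^2(t)<\infty$. Then $\Pb_t[\eps]=0$ and
\begin{equation}\label{eq:variance}
\sigma^2(t)=\E\left\{\left[\frac{\Var(Y\mid A=t,\bX,R=1)}{\rho(t,\bX)}
+\Var(\mu(t,\bX)\mid A=t,\bV)\right]w^2(t,\bV)\,\bigg|\,A=t\right\}.
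\end{equation}
If $\wh w$, $1/\wh\rho$ and the errors of
$\wh\mu,\wh\tau,\wh\rho,\wh w,\wh\varphi$ are bounded, then
\begin{equation}\label{eq:bias}
\wh b(t)=\Pb_t\left[\frac{\wh w}{\wh\rho}(\wh\rho-\rho)(\wh\mu-\mu)\right]
-\Pb_t[(\wh w-w)(\wh\tau-\tau)]+\Delta(t),
\end{equation}
where $\Delta(t)=\wh\theta_0(t)-\Pb[\wh\tau(t,\bV)]$.
\end{prop}

\subsection{Theoretical Results}

\subsubsection{Asymptotic Normality}

Conditions 1--5 below are those of Theorem~3 of \citet{zeng2024}. Step~3 of
their proof assumes in addition that the outcome is bounded. We need only that,
for some neighborhood $\mathcal{N}$ of $a$,
\begin{equation}\label{eq:tails}
B^2:=\sup_{t\in\mathcal{N}}\Pb[\tau^2(t,\bV)]<\infty,\qquad
\Gamma(x):=\sup_{t\in\mathcal{N}}\Pb_t[\eps^2\mathbf{1}\{|\eps|>x\}]\to0
\quad\text{as }x\to\infty .
\end{equation}
A bounded outcome implies \eqref{eq:tails}: conditions 3 and 5 force
$\rho\ge c$ and $w\le C$, so $\tau$ and $\eps$ are then bounded.

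\begin{theorem}\label{thm:normality}
Let $a$ be an interior point of $\mathcal{A}$. Suppose that $Y$ is bounded, or
more generally that \eqref{eq:tails} holds, and that
\begin{enumerate}
\item $h\to0$ and $nh\to\infty$;
\item $f$ is $C^1$, $\sigma^2$ is continuous and $\theta$ is $C^2$;
\item $\sigma^2>0$, $f\ge c$, $\wh\rho\ge c$ and $\wh w\le C$ on their domains,
for constants $c,C>0$;
\item the kernel $K$ is a probability density that is continuous and symmetric
and has support $[-1,1]$;
\item the errors of $\wh\mu,\wh\tau,\wh\rho,\wh w,\wh\varphi$ are $o_\Pb(1)$ in
supremum norm, and
\[
\sup_{|t-a|\le h}\Big(\|\wh\rho-\rho\|_t\|\wh\mu-\mu\|_t
+\|\wh\tau-\tau\|_t\|\wh w-w\|_t\Big)=o_\Pb\big((nh)^{-1/2}\big).
\]
\end{enumerate}
Let $v=\sigma^2(a)\int K^2(u)\,du/f(a)$, with $\sigma^2(a)$ given by
\eqref{eq:variance}, and let $\kappa=\int u^2K(u)\,du$. Then
\begin{equation}\label{eq:main}
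\sqrt{nh}\,\big(\wh\theta(a)-\theta_h(a)\big)\tod N(0,v),\qquad
r_h:=\theta_h(a)-\theta(a)-\tfrac12h^2\theta''(a)\kappa=o(h^2).
\end{equation}
Consequently
\begin{equation}\label{eq:original}
\sqrt{nh}\,\Big(\wh\theta(a)-\theta(a)-\tfrac12h^2\theta''(a)\kappa\Big)
\tod N(0,v)
\end{equation}
holds if and only if $\sqrt{nh}\,r_h\to0$, and in particular whenever
$nh^5=O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:normality}. It writes $\wh\theta(a)$ as a
weighted sum of the variables $\wh\varphi(\bZ_i)$. Given the training data and
the treatments, the weights are constants, and these variables are independent
with means $\theta(A_i)+\wh b(A_i)$ and variances close to $\sigma^2(A_i)$.

\subsubsection{Bandwidth and Tail Conditions}

\citet{zeng2024} state \eqref{eq:original} under conditions 1--5 alone. Read
literally, that statement is false, as the next proposition shows.
Theorem~\ref{thm:normality} proves it in every case with a bounded outcome in
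which it is true, including the optimal order $h\asymp n^{-1/5}$, and supplies
the correct centering in the others. The condition $nh^5=O(1)$ is familiar in
this literature \citep[see, e.g.,][]{takatsu2025}.

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For every bandwidth sequence satisfying condition 1 with $nh^5$
unbounded, there is an example with bounded $Y$ in which conditions 1--5 hold
and \eqref{eq:original} fails.
\item[(b)] For $h=n^{-1/5}$, conditions 1--5 together with only one half of
\eqref{eq:tails}, whichever half it is, do not imply \eqref{eq:original}.
\end{enumerate}
\end{prop}

This proposition plays no part in the proof of Theorem~\ref{thm:normality}.

\section{Discussion}\label{sec:discussion}

After sample splitting, the estimated pseudo-outcomes follow an ordinary
regression model, and the normal limit can be read off from that model. The
proof also shows which hypotheses matter. It needs $f$ only to be continuous at
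$a$, and $\theta$ only to be twice differentiable at $a$. Only $\wh\tau$ has to
be fitted without $D_2^n$, so the proof covers the variant suggested by
\citet{zeng2024} in which the numerator of $\wh w$ is estimated on $D_2^n$. The
argument does depend on the independence of $T^n$ from the training data. It
does not address estimators that use one sample for both stages, as in
\citet{kennedy2017} and \citet{takatsu2025}.

\begin{thebibliography}{99}

\bibitem[Armstrong and Koles\'ar(2020)]{armstrong2020}
Armstrong, T.~B. and Koles\'ar, M. (2020). Simple and honest confidence
intervals in nonparametric regression. \emph{Quantitative Economics},
11(1):1--39.

\bibitem[Bonvini and Kennedy(2022)]{bonvini2022}
Bonvini, M. and Kennedy, E.~H. (2022). Fast convergence rates for dose-response
estimation. arXiv:2207.11825, revised 2026.

\bibitem[Eicker(1963)]{eicker1963}
Eicker, F. (1963). Asymptotic normality and consistency of the least squares
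estimators for families of linear regressions. \emph{Annals of Mathematical
Statistics}, 34(2):447--456.

\bibitem[Fan(1992)]{fan1992}
Fan, J. (1992). Design-adaptive nonparametric regression. \emph{Journal of the
American Statistical Association}, 87(420):998--1004.

\bibitem[Fan and Gijbels(1996)]{fan1996}
Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its
Applications}. Chapman \& Hall.

\bibitem[Ham et~al.(2026)]{ham2026}
Ham, D., Wu, S., and Cui, Y. (2026). Debiased inference for proximal
dose-response function. arXiv:2608.00404.

\bibitem[Kallus and Mao(2020)]{kallus2020}
Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient
estimation of treatment effects with limited outcome data. arXiv:2003.12408.

\bibitem[Kennedy(2023)]{kennedy2023}
Kennedy, E.~H. (2023). Towards optimal doubly robust estimation of heterogeneous
causal effects. \emph{Electronic Journal of Statistics}, 17(2):3008--3049.

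\bibitem[Kennedy et~al.(2020)]{kennedy2020}
Kennedy, E.~H., Balakrishnan, S., and G'Sell, M. (2020). Sharp instruments for
classifying compliers and generalizing causal effects. \emph{Annals of
Statistics}, 48(4):2008--2030.

\bibitem[Kennedy et~al.(2017)]{kennedy2017}
Kennedy, E.~H., Ma, Z., McHugh, M.~D., and Small, D.~S. (2017). Non-parametric
methods for doubly robust estimation of continuous treatment effects.
\emph{Journal of the Royal Statistical Society, Series B}, 79(4):1229--1245.

\bibitem[Rinaldo et~al.(2019)]{rinaldo2019}
Rinaldo, A., Wasserman, L., and G'Sell, M. (2019). Bootstrapping and sample
splitting for high-dimensional, assumption-lean inference. \emph{Annals of
Statistics}, 47(6):3438--3469.

\bibitem[Takatsu and Westling(2025)]{takatsu2025}
Takatsu, K. and Westling, T. (2025). Debiased inference for a covariate-adjusted
regression function. \emph{Journal of the Royal Statistical Society, Series B},
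87(1). arXiv:2210.06448.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[Wu and Cui(2026)]{wu2026}
Wu, S. and Cui, Y. (2026). Learning the average dose-response function with a
right-censored treatment. arXiv:2611.19204.

\bibitem[Zeng et~al.(2024)]{zeng2024}
Zeng, Z., Arbour, D., Feller, A., Addanki, R., Rossi, R., Sinha, R., and
Kennedy, E.~H. (2024). Continuous treatment effects with surrogate outcomes. In
\emph{Proceedings of the 41st International Conference on Machine Learning},
PMLR 235:58306--58328. arXiv:2402.00168.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

The one limit theorem we quote is Lindeberg's
\citep[Proposition~2.27]{vaart1998}, in conditional form. Let
$\xi_{n1},\dots,\xi_{nn}$ be independent and centered given a $\sigma$-field
$\cF_n$. If, for a constant $v>0$ and every $\eta>0$,
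\[
\sum_i\E[\xi_{ni}^2\mid\cF_n]\toP v,\qquad
\sum_i\E[\xi_{ni}^2\mathbf{1}\{|\xi_{ni}|>\eta\}\mid\cF_n]\toP0,
\]
then $\sum_i\xi_{ni}\tod N(0,v)$. Indeed, every subsequence has a further
subsequence along which the hypotheses hold almost surely for all rational
$\eta$. Along it the classical theorem applies to the conditional laws, and
dominated convergence removes the conditioning.

\subsection{Proof of Proposition \ref{prop:moments}}

\begin{proof}
Write $\eps=wR(Y-\mu)/\rho+w(\mu-\tau)$. Given $(A,\bX)$, the first summand has
mean zero and variance $w^2\Var(Y\mid A,\bX,R=1)/\rho$, and the second is
constant. Given $(A,\bV)$, the second has mean zero and variance
$w^2\Var(\mu\mid A,\bV)$. This gives $\Pb_t[\eps]=0$ and \eqref{eq:variance}.

Given $(A,\bX)$, the variable $R(Y-\wh\mu)/\wh\rho+\wh\mu$ has mean
$\mu+(\wh\rho-\rho)(\wh\mu-\mu)/\wh\rho$. Conditioning next on $(A,\bV)$ turns
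the leading $\mu$ into $\tau$, so
\[
\Pb_t[\wh\varphi]=\wh\theta_0(t)
+\Pb_t\left[\frac{\wh w}{\wh\rho}(\wh\rho-\rho)(\wh\mu-\mu)\right]
-\Pb_t[\wh w(\wh\tau-\tau)].
\]
By \eqref{eq:identification},
$\theta(t)=\Pb[\wh\tau(t,\bV)]-\Pb_t[w(\wh\tau-\tau)]$. Subtracting gives
\eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normality}}\label{app:normality}

\begin{proof}
\textbf{Step 1: The weights.} For a function $g$ of $u\in[-1,1]$ put
\[
\wh m[g]=\frac1{nh}\sum_{i:|U_i|\le1}K(U_i)g(U_i),\qquad
m[g]=\E\,\wh m[g]=\int K(u)g(u)f(a+hu)\,du .
\]
The variance of $\wh m[g]$ is at most $m[Kg^2]/(nh)$. So if nonrandom functions
$g_n$ converge uniformly to a bounded $g$, then
\begin{equation}\label{eq:lln}
\wh m[g_n]=m[g_n]+O_\Pb\big((nh)^{-1/2}\big),\qquad m[g_n]\to f(a)\int Kg .
\end{equation}
Let $\lambda=\wh m[u]/\wh m[u^2]$. Subtracting $\lambda$ times the second normal
equation from the first eliminates the slope and gives
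\[
\wh\theta(a)=\sum_iW_i\,\wh\varphi(\bZ_i),\qquad
W_i=\frac{K(U_i)(1-\lambda U_i)}{nh\,(\wh m[1]-\lambda\wh m[u])},
\]
with $\sum_iW_i=1$ and $\sum_iW_iU_i=0$. Only the window $|A_i-a|\le h$ receives
weight. By \eqref{eq:lln} and the symmetry of $K$ we have $\lambda\toP0$, so
$W_i=(1+o_\Pb(1))K(U_i)/(nhf(a))$ uniformly in $i$. Applying \eqref{eq:lln} with
$g=1$ and $g=K$, we get
\begin{equation}\label{eq:weights}
\sum_i|W_i|\toP1,\qquad nh\sum_iW_i^2\toP\frac{\int K^2}{f(a)},\qquad
\sqrt{nh}\,\max_i|W_i|\toP0 .
\end{equation}

Let $\cF_n$ be generated by $(D_1^n,D_2^n,\bA^n)$, and take $C\ge1$. We may work
on the event where the weights are defined and the five supremum-norm errors in
condition 5 are at most $1/2$, since it belongs to $\cF_n$ and its probability
tends to one. On this event $|\wh w|\le C$. With
$e_i=\wh\varphi(\bZ_i)-\E[\wh\varphi(\bZ_i)\mid\cF_n]$,
\begin{equation}\label{eq:split}
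\wh\theta(a)=\sum_iW_i\theta(A_i)+\sum_iW_i\wh b(A_i)+\sum_iW_ie_i .
\end{equation}

\textbf{Step 2: The conditional mean.} By Taylor's theorem,
\[
q_h(u):=\{\theta(a+hu)-\theta(a)-\theta'(a)hu\}/h^2\to\theta''(a)u^2/2
\]
uniformly on $[-1,1]$. Since $\sum_iW_i=1$ and $\sum_iW_iU_i=0$,
\[
\sum_iW_i\theta(A_i)=\theta(a)
+h^2\,\frac{\wh m[q_h]-\lambda\wh m[uq_h]}{\wh m[1]-\lambda\wh m[u]} .
\]
The same algebra gives $\theta_h(a)$, with $m$ in place of $\wh m$ everywhere,
including in $\lambda$. By \eqref{eq:lln} the denominators have positive limits,
the two fractions differ by $O_\Pb((nh)^{-1/2})$, and the nonrandom one tends to
$\theta''(a)\kappa/2$. Thus $r_h=o(h^2)$, and the first sum in \eqref{eq:split}
is $\theta_h(a)+o_\Pb((nh)^{-1/2})$.

For the second sum, \eqref{eq:bias}, the Cauchy--Schwarz inequality and
conditions 3 and 5 give
\[
\Big|\sum_iW_i\wh b(A_i)\Big|
\le o_\Pb\big((nh)^{-1/2}\big)+\sum_i|W_i|\,|\Delta(A_i)| .
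\]
Given only $(D_1^n,\bA^n)$, the weights are fixed and each $\Delta(A_i)$ is a
centered average of $n$ i.i.d.\ variables. For $A_i$ in the window its standard
deviation is at most $(B+\|\wh\tau-\tau\|_\infty)/\sqrt n$. By the conditional
Markov inequality the last sum is $O_\Pb(n^{-1/2})=o_\Pb((nh)^{-1/2})$.

\textbf{Step 3: The noise.} Given $\cF_n$, the variables
$\xi_{ni}=\sqrt{nh}\,W_ie_i$ are independent and centered. Let
$\eps_i=\varphi(\bZ_i)-\theta(A_i)$. It is also centered given $\cF_n$, so
$|e_i-\eps_i|\le2\|\wh\varphi-\varphi\|_\infty$. The conditional standard
deviation of $e_i$ is therefore $\sigma(A_i)+o_\Pb(1)=\sigma(a)+o_\Pb(1)$,
uniformly over the window. By \eqref{eq:weights},
\[
\sum_i\E[\xi_{ni}^2\mid\cF_n]\toP v .
\]
Fix $\eta>0$ and put $x_n=\eta/(\sqrt{nh}\max_i|W_i|)$, so that $x_n\toP\infty$.
Since $|e_i-\eps_i|\le1$, the inequality $|e_i|\ge2$ implies
$|e_i|\le2|\eps_i|$. Hence, once $x_n\ge2$,
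\[
\sum_i\E[\xi_{ni}^2\mathbf{1}\{|\xi_{ni}|>\eta\}\mid\cF_n]
\le4\,\Gamma(x_n/2)\,nh\sum_iW_i^2\toP0 .
\]
Lindeberg's theorem gives $\sqrt{nh}\sum_iW_ie_i\tod N(0,v)$. With
\eqref{eq:split} and Step 2, this proves \eqref{eq:main}. The statistics in
\eqref{eq:main} and \eqref{eq:original} differ by the nonrandom number
$\sqrt{nh}\,r_h=o(\sqrt{nh^5})$, which gives the last assertion.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
In all the examples $a=0$, $R=1$, $\bS$ is constant, and $A$ is uniform on
$[-1,1]$ and independent of a scalar covariate $V$. Let $\zeta$ be an
independent uniform random sign. The outcome is a function of $A$, $V$ and
independent noise, and we define $Y^t$ by putting $t$ in place of $A$. Then
Assumption~\ref{asm:causal} holds. We take the four nuisance estimators equal to
the true functions, so that
\[
\rho=w=1,\qquad \eps=Y-\tau,\qquad
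\wh\varphi-\varphi=\wh\theta_0(A)-\theta(A).
\]
Each example has $\sigma^2\equiv1$ and $\theta\in C^2$. Conditions 2--5
therefore hold as soon as $\|\wh\theta_0-\theta\|_\infty\toP0$, which is
automatic when $V$ is constant.

(a) Pass to a subsequence along which $h\le1$ decreases strictly and $nh^5$
increases to infinity. By linear interpolation, choose a continuous
nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and
$\omega(h/4)=(nh^5)^{-1/4}$ along this subsequence. Define $\theta$ by
$\theta(0)=\theta'(0)=0$ and $\theta''(t)=\omega(|t|)$. Let $V$ be constant and
$Y=\theta(A)+\zeta$. Then $\theta\ge0$, and $\theta(t)\ge h^2\omega(h/4)/32$ for
$|t|\ge h/2$. Since $f$ is constant and $K$ is symmetric,
\[
\sqrt{nh}\,r_h=\sqrt{nh}\int K(u)\theta(hu)\,du
\ge\frac{(nh^5)^{1/4}}{32}\int_{|u|\ge1/2}K(u)\,du\to\infty .
\]
By Theorem~\ref{thm:normality}, \eqref{eq:original} fails.

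(b) First let $V$ be constant. Given $A=t\ne0$, let $Y=\zeta|t|^{-3}$ with
probability $t^6$ and $Y=0$ otherwise; at $t=0$ let $Y=\zeta$. Then
$\tau=\theta=0$, so the first half of \eqref{eq:tails} holds, and
$\wh\varphi=Y$. The probability that some $Y_i$ in the window is nonzero is at
most $nh^7/7\to0$. Thus $\wh\theta(0)=0$ with probability tending to one, and
\eqref{eq:original} fails.

Next let $V$ have the stable law with characteristic function
$\exp(-|s|^{3/2})$, and let $Y=V+\zeta$. Then $\tau=V$, $\theta=0$ and
$\eps=\zeta$, so the second half of \eqref{eq:tails} holds. The function
$\wh\theta_0$ is the constant $\overline V$, the mean of $V$ over $D_2^n$. It
has the law of $n^{-1/3}V$ and so tends to zero in probability. Now
\[
\sqrt{nh}\,\wh\theta(0)=\sqrt{nh}\sum_iW_i\zeta_i+n^{2/5}\,\overline V .
\]
The first term is $O_\Pb(1)$ by \eqref{eq:weights}, whose proof did not use
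\eqref{eq:tails}. The second has the law of $n^{1/15}V$. Their sum is not tight,
so \eqref{eq:original} fails.
\end{proof}

\end{document}
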